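# Confidence bands for the conditional tail index without smoothness in the covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric inference on the conditional tail index usually requires the conditional distribution to vary slowly with the covariate. We show that the accuracy of an estimator can be certified without this requirement. We assume only a second-order Pareto bound, uniform in the covariate, with known exponent $r$ and known constants. The covariate space and the design are arbitrary, and the tail index is merely measurable. Around any estimator computed on an independent sample, we construct a band which, for every sample size $n$, covers the tail index at all but a prescribed fraction of covariate values with prescribed probability. For a consistent estimator, the band is asymptotically contained in two pieces. One is an interval whose relative length is of the order of the relative $L^p$ error of the estimator, $p>2+2/r$, plus the dimension-free term $n^{-r/(4r+2)}$. The other is a block of indices which are smaller by a factor of about $1+r$ or more. For nonatomic designs, the rate $n^{-r/(4r+2)}$ cannot be improved at any interior distribution of the model. Under an additional lower bound on the conditional density, the block cannot be removed at high confidence levels.

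**AMS Subject Classifications:** 62G15, 62G20, 62G32.

**Keywords:** Heavy-tailed distribution, tail index, random covariate, honest confidence band, unobserved heterogeneity.

## 1 Introduction

An insurer pricing a policy, or an engineer designing against hurricane winds, needs to know how heavy the tail of a variable $Y$ is, given what is known about the policy or the site. If this information is recorded in a covariate $X$, and $\mathbb P(Y>y\mid X=x)$ decays like $y^{-1/\gamma(x)}$, the relevant quantity is the conditional tail index $\gamma(x)$. Extreme quantiles depend exponentially on it, so an estimate is of little use without a bound on its error.

Many estimators are available. We mention the regression model of Wang and Tsai [19], the moving window approach of Gardes and Girard [7], and the kernel methods of Daouia et al. [6] and Goegebeur et al. [10]. For covariates of larger dimension there are gradient boosting (see Velthoen et al. [18]) and random forests (see Gnecco et al. [9]). Our starting point is the work of Gardes and Stupfler [8], who studied weighted local versions of the estimator of Hill [12] for a random covariate in a metric space. Their limit theorems require the conditional log-quantiles to oscillate little over the window. In practice, they select the window by checking that two differently weighted estimators agree. This raises a question: can the shape of the largest observations prove that an estimator is accurate, when nothing is assumed about the oscillation?

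Existing results do not answer it. The honest confidence sets of Carpentier and Kim [3] and Zhou [21] concern samples without covariates. Peng et al. [17] test a parametric form for $\gamma$, and Yang [20] tests whether $\gamma$ is constant, but failure to reject does not bound the error. Results for other regression functionals suggest a negative answer. For a nonatomic covariate, Barber [2] and Medarametla and Candès [16] showed that distribution-free confidence intervals for a conditional probability or a conditional median cannot in general shrink.

We show that the answer is positive for the tail index. Throughout, the conditional distributions satisfy a uniform second-order Pareto bound with known exponent $r$ and known constants, and coverage is measured on average over the covariate. Our results are as follows.

- The mean squared relative error of any estimator over extreme events admits a finite-sample confidence interval, computed on a validation sample. This gives bands which are valid for every design and every measurable $\gamma$.
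- For a consistent estimator, the band lies in an interval around it, apart from a block of much lighter tails. The relative length of this interval is of the order of the estimator's error plus $n^{-r/(4r+2)}$. The last term is the square root of the optimal rate of Hall and Welsh [11] for samples without covariates.
- For nonatomic designs, this term is optimal at every interior distribution of the model. At a Pareto distribution with uniform design on $[0,1]^d$, it stays optimal even if Hölder smoothness of order $\beta\le1$ is assumed, provided $d\ge\beta(4+2/r)$. Under a density condition, the block is also unavoidable at high confidence levels.

The mechanism has parametric precedents. Neglected heterogeneity shows up as overdispersion (see Cox [5]) and leads to fourth-root rates in mixture models (see Chen [4]). Li [15] and Baraud [1] obtained confidence balls without smoothness in Gaussian regression, using knowledge of the noise level. Here the conditional distributions are nonparametric, their second-order terms can cancel the overdispersion, and thresholding reweights the covariates exponentially. Our lower bounds use the random sign method of Ingster (see [14]) and a hidden label argument of the kind used in [2].

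The bands are defined in Section 2 and their properties are stated in Section 3. Section 4 contains concluding remarks. All proofs are in the Appendix.

## 2 Framework

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathcal E\times(0,\infty)$, where $\mathcal E$ is any measurable space. Write $P_X$ for the distribution of $X$, $\bar F(y|x)=\mathbb P(Y>y\mid X=x)$ and $q(u|x)=\inf\{y:\bar F(y|x)\le u\}$. We fix $r>0$, $A>0$ and $c_0\in(0,1)$, and let $\mathcal M$ be the set of distributions satisfying the following condition.

**(M)** There are measurable functions $\gamma:\mathcal E\to(0,\infty)$ and $c:\mathcal E\to[c_0,\infty)$ such that, for all $x\in\mathcal E$ and $y\ge1$,
$$\left|y^{1/\gamma(x)}\bar F(y|x)-c(x)\right|\le A\,y^{-r/\gamma(x)}.$$

No relation between $\bar F(\cdot|x)$ and $\bar F(\cdot|x')$ is imposed. We shall use the constants
$$c_1=\frac{c_0}{2}\min\Big(1,\frac{c_0}{2A}\Big)^{1/r},\quad c_2=1+2A,\quad K=\frac{4A}{c_1},\quad \Gamma=\frac{c_2}{c_1},\quad \Lambda=1+6K\Gamma .$$

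A *band* is a jointly measurable family of sets $\mathcal C(x)\subset(0,\infty)$ computed from the sample. Following [2], we call it *honest at level $1-\alpha$* over a class of distributions if $\mathbb P(\gamma(X)\in\mathcal C(X))\ge1-\alpha$ throughout the class, where $X$ is independent of the sample.

Let $g:\mathcal E\to(0,\infty)$ be a measurable function, called the *pilot*. It may be any estimator of $\gamma$ computed on an independent sample, on which we then condition. Set
$$R=\frac{\log Y}{g(X)},\qquad \theta(x)=\frac{g(x)}{\gamma(x)},\qquad \ell(\theta)=\Big(\frac{\theta-1}{\theta+1}\Big)^2,\qquad L_t=\mathbb E\big[\ell(\theta(X))\mid R>t\big].$$
Thus $L_t$ is the mean squared relative error of $g$ over the extreme events $Y>e^{tg(X)}$.

Given $X=x$ and $R>t$, with $t$ large, the excess $R-t$ is nearly exponential with rate $\theta(x)$. Now the function $\psi(s)=1-4se^{-s}$ satisfies
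$$\int_0^\infty\psi(s)\,\theta e^{-\theta s}\,ds=1-\frac{4\theta}{(1+\theta)^2}=\ell(\theta)\quad\text{for all }\theta>0.\tag{1}$$
A single exceedance therefore gives a nearly unbiased estimate of the squared error at its own covariate value. Errors of opposite signs at different points cannot cancel, which is why no smoothness is needed. The remaining bias will be bounded by counting the exceedances of the higher level $(1+r)t$.

Fix $\eta,\tau\in(0,1)$ and let
$$t_n=\frac{\log n}{2r+1},\qquad \varepsilon_n=e^{-rt_n/2}=n^{-r/(4r+2)},\qquad \mathcal T_n=\{t_n-j:\ j=0,\dots,\lfloor t_n\rfloor\}.$$
With $R_i=\log Y_i/g(X_i)$, $N_t=\sum_i\mathbb I\{R_i>t\}$ and $a_t=\log(4/\eta)+t_n-t$, define
$$\widehat L_t=\frac1{N_t}\sum_{i=1}^n\psi(R_i-t)\,\mathbb I\{R_i>t\},\qquad \widehat e_t=K\,\frac{N_{(1+r)t}}{N_t}+(K+2)\sqrt{\frac{a_t}{2N_t}}.$$
If $N_t=0$, we set $\widehat L_t=0$ and $\widehat e_t=\infty$. The selected threshold and the certified accuracy are
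$$\widehat t=\max\{t\in\mathcal T_n:\ \widehat L_t+\widehat e_t\le\Lambda e^{-rt}\},\qquad \widehat w=e^{-r\widehat t/2},\tag{2}$$
with $\widehat t=0$ if the set is empty. Finally, let $V(t)=2\Gamma\Lambda\exp(3\sqrt{\Gamma\Lambda}\,te^{-rt/2})$, which is bounded on $[0,\infty)$. Our two bands are
$$\widehat{\mathcal I}(x)=\big\{v>0:\ \ell(g(x)/v)\le\Lambda\widehat w^2/\tau\big\},$$
$$\widehat{\mathcal C}(x)=\big\{v>0:\ e^{(1-g(x)/v)\widehat t}\,\ell(g(x)/v)\le V(\widehat t\,)\,\widehat w^2/\tau\big\}.$$

## 3 Finite-sample and asymptotic properties

### 3.1 Main results

We begin with coverage. Let $\mathbb P^*$ and $\mathbb E^*$ refer to a new pair $(X,Y)$, the sample being held fixed.

**Theorem 1.** *Assume that (M) holds. For every $n$ and every pilot $g$, there is an event of probability at least $1-\eta$ on which:*

*i) $|\widehat L_t-L_t|\le\widehat e_t$ for all $t\in\mathcal T_n$;*

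*ii) $\mathbb P^*\big(\gamma(X)\in\widehat{\mathcal I}(X)\mid R>\widehat t\,\big)\ge1-\tau$;*

*iii) $\mathbb P^*\big(\gamma(X)\in\widehat{\mathcal C}(X)\big)\ge1-\tau$.*

*In particular, $\widehat{\mathcal C}$ is honest at level $1-\eta-\tau$ over $\mathcal M$.*

The interval $\widehat{\mathcal I}$ thus covers the tail index for most extreme events, and $\widehat{\mathcal C}$ covers it for most of the population. To describe their size, we measure the error of the pilot by
$$\operatorname{err}_p(g)=\Big\|\frac{g-\gamma}{g+\gamma}\Big\|_{L^p(P_X)}.$$

**Theorem 2.** *i) There are constants $t_*$ and $C_1$, depending only on $r,A,c_0,\tau$, such that if $\widehat t\ge t_*$ then, for all $x$,*
$$\widehat{\mathcal I}(x)\subset g(x)\,[1-C_1\widehat w,\,1+C_1\widehat w],$$
$$\widehat{\mathcal C}(x)\subset g(x)\Big(0,\ \frac1{1+r}+\frac{C_1}{\widehat t}\Big]\ \cup\ g(x)\,[1-C_1\widehat w,\,1+C_1\widehat w].\tag{3}$$

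*ii) Assume that (M) holds, and let $p>2+2/r$ and $\zeta\in(0,1)$. There is a constant $C_2$, depending only on $r,A,c_0,\eta,p,\zeta$, such that for all $n$ and $g$,*
$$\mathbb P\Big(\widehat w\le C_2\big(\operatorname{err}_p(g)+n^{-r/(4r+2)}\big)\Big)\ge1-\zeta.$$

Neither $\mathcal E$ nor $P_X$ enters the constants, and the procedure does not use the value of $\operatorname{err}_p(g)$. If $g(X)/\gamma(X)\to1$ in probability, then $\operatorname{err}_p(g)\to0$ by bounded convergence, so that $\widehat w\to0$ and $\widehat t\to\infty$ in probability.

The first set in (3), which we call the *block*, contains only tails much lighter than estimated. For large $\widehat t$ it has no effect on the upper confidence limit. If a lower bound $\gamma\ge\gamma_-$ is known, the block can be discarded, for large $\widehat t$, at any $x$ with $g(x)<(1+r)\gamma_-$.

### 3.2 Lower bounds

We say that $P\in\mathcal M$ is *interior* if it satisfies (M) with constants $A'<A$ and $c_0'>c_0$. On $\mathcal E=[0,1]^d$, we also consider a Hölder bound on the oscillation studied in [8], with given $\beta\in(0,1]$ and $H>0$.

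**(S)** For all $x,x'$ and $u\in(0,1)$, $\ |\log q(u|x)-\log q(u|x')|\le H\|x-x'\|^\beta\log(1/u)$.

**Theorem 3.** *Let $\alpha,\zeta\in(0,1)$. In each case below, there are $\kappa>0$ and $n_0$ such that, for $n\ge n_0$, every band $\mathcal C$ of the stated kind based on $n$ observations satisfies, under $P$,*
$$\frac1{2\kappa\varepsilon_n}\int_{-\kappa\varepsilon_n}^{\kappa\varepsilon_n}\mathbb P\big((1+z)\gamma(X)\in\mathcal C(X)\big)\,dz\ \ge\ 1-\alpha-\zeta.\tag{4}$$

*i) The band is honest at level $1-\alpha$ over $\mathcal M$, $P$ is interior, and $\mathcal E$ has a finite measurable partition into cells of probability at most $m_0/n$. Here $\kappa$ and $n_0$ depend only on $r,A,A',c_0,c_0',m_0,\zeta$.*

*ii) We have $\mathcal E=[0,1]^d$ with $d\ge\beta(4+2/r)$. The band is honest at level $1-\alpha$ over the distributions in $\mathcal M$ which have uniform design and satisfy (S). Under $P$, $X$ is uniform and $\bar F(y|x)=y^{-1/\gamma_0}$ for $y\ge1$, with $\gamma_0$ constant.*

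An honest band must therefore contain, on average, a fixed proportion of an interval of relative length $2\kappa\varepsilon_n$. Case i) includes every nonatomic design. Conversely, taking as $g$ the tail index of a given $P$ yields a band which is honest over all of $\mathcal M$ and has $\widehat w=O_{\mathbb P}(\varepsilon_n)$ under $P$. So $\varepsilon_n$ is the exact order at each interior distribution with nonatomic design. Case i) also covers a uniform design on about $n/m_0$ points: a bounded mean number of replications does not improve the rate.

The next result shows that the block is needed, and that the factor $1+r$ in (3) is exact.

**Theorem 4.** *Let $P$ be interior, with $P_X$ nonatomic. Assume that for some $b>0$, the conditional distributions have densities $f(y|x)\ge b\,\gamma(x)^{-1}y^{-1-1/\gamma(x)}$ on $[1,\infty)$. Let $\lambda\ge1+r$ and $m=\min\{b/\lambda,\ (A-A')/(1+A)\}$. Then, for every $n$, every band which is honest at level $1-\alpha$ over $\mathcal M$ satisfies, under $P$,*
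$$\mathbb P\big(\gamma(X)/\lambda\in\mathcal C(X)\big)\ge1-\alpha/m.$$

### 3.3 Discussion of the hypotheses

Condition (M) is the second-order Pareto condition of [3], imposed at each $x$. The number $-r$ acts as an upper bound on the second-order parameter $\rho(x)$. The three models simulated in [8] all satisfy it:

- the Fréchet model, with $r=1$ and $A=1/2$;
- the Burr model, with $r=-\rho$ and $A=1/r$;
- the absolute Student model with $\gamma$ in a compact interval $[\gamma_-,\gamma_+]\subset(0,\infty)$, with $r=2\gamma_-$ and suitable $A$ and $c_0$.

If $A$ and $c_0$ are unknown, one may use sequences $A_n\to\infty$ and $c_{0,n}\to0$. Coverage then holds on each fixed class for all large $n$. If the sequences vary slowly enough, the rate loses an arbitrarily slowly growing factor.

Some control of the scale is necessary. For any $\lambda>1$, a Pareto variable with index $\gamma$ is the product of a Pareto variable with index $\gamma/\lambda$ and an independent factor. This factor equals 1 with probability $1/\lambda$ and is otherwise Pareto with index $\gamma$. If arbitrary scale functions were allowed, it could be hidden in the covariate as in the proof of Theorem 4, and no smaller index could be excluded.

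Theorem 1 also applies to unobserved covariates, because the procedure uses $X$ only through $g(X)$. If (M) holds conditionally on $(X,W)$, where $W$ is never recorded, the same bands cover $\gamma(X,W)$.

As an illustration, we take as pilot the local Hill estimator, computed on a second sample of size $n$. If $m$ of its covariates fall in the ball $B(x,h)$, then $g(x)$ is the Hill estimator based on the $k=\lfloor um\rfloor$ largest log-excesses of the corresponding responses. We set $g(x)=1$ if this is undefined or zero.

**Corollary 1.** *Assume that (M) holds and that $\mathcal E$ is a separable metric space. Assume that $P_X(B(x,h))\ge f_0h^d$ for some $f_0>0$, all $x$ and all $h\le1$, and that $\log\gamma$ is Hölder continuous of order $\beta\in(0,1]$. Let $s_n=n^{-1/(2+1/r+d/\beta)}$, $h=s_n^{1/\beta}$ and $u=s_n^{1/r}$. Then $\widehat w=O_{\mathbb P}(s_n+\varepsilon_n)$.*

The sequence $s_n$ is the optimal estimation rate computed in [8, Section 3.2], with $\rho=-r$. It dominates $\varepsilon_n$ as soon as $d\ge\beta(2+1/r)$, that is, $d\ge3$ when $\beta=r=1$. In that range the certified accuracy has the order of the estimation rate, and the band remains valid if the smoothness assumption is false.

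## 4 Concluding remarks

Under a uniform second-order bound, the accuracy of a conditional tail index estimator can be established from the data, without any regularity in the covariate. This also gives bounds on extreme quantiles. By (5) below, at every $x$ where $\gamma(x)\in\widehat{\mathcal C}(x)$,
$$q(u|x)\le(c_2/u)^{\sup\widehat{\mathcal C}(x)}\quad\text{for all }u\in(0,1).$$

The guarantee concerns most covariate values. It cannot concern a prescribed point of probability zero, since (M) allows $\gamma$ to be changed freely there. Our constants were chosen to keep the proofs short and are conservative, and we have made no numerical study. Finding the sharp constants is the natural next step towards applications.

## Appendix

### A.1 Auxiliary results and their proofs

Write $G_x(z)=\bar F(e^{\gamma(x)z}|x)$. Condition (M) reads $|G_x(z)-c(x)e^{-z}|\le Ae^{-(1+r)z}$ for $z\ge0$, and we have $\mathbb P(R>z\mid X=x)=G_x(\theta(x)z)$.

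The first result controls the bias, however poor the pilot is.

**Lemma 1.** *Assume that (M) holds. For all $x$ and all $z,t\ge0$, we have $c(x)\in[c_1,c_2]$,*
$$c_1e^{-z}\le G_x(z)\le c_2e^{-z},\tag{5}$$
*and*
$$\Big|\mathbb E\big[\{\psi(R-t)-\ell(\theta(x))\}\,\mathbb I\{R>t\}\mid X=x\big]\Big|\le K\,\mathbb P(R>(1+r)t\mid X=x).\tag{6}$$

**Proof of Lemma 1.** Taking $z=0$ in (M) gives $c(x)\le1+A$. This yields the range of $c(x)$ and the upper bound in (5). Let $z_0=r^{-1}\log\max(1,2A/c_0)$, so that $c_1=c_0e^{-z_0}/2$. For $z\ge z_0$ we have $G_x(z)\ge c_0e^{-z}/2$, and for $z<z_0$ we have $G_x(z)\ge G_x(z_0)\ge c_1$. This proves (5).

Let $\theta=\theta(x)$. Since $\psi(0)=1$, Fubini's theorem shows that the expectation in (6) equals
$$(1-\ell(\theta))\,G_x(\theta t)+\int_0^\infty\psi'(s)\,G_x(\theta(t+s))\,ds.$$
By (1) and an integration by parts, this expression vanishes when $G_x(z)$ is replaced by $c(x)e^{-z}$. As $0\le\ell\le1$ and $\int_0^\infty|\psi'|=8/e<3$, its absolute value is at most $4Ae^{-(1+r)\theta t}$. By (5), this is at most $KG_x((1+r)\theta t)$. ∎

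The next two lemmas prepare the proof of Theorem 3. Let $\kappa\in(0,1]$, $T=t_n/2$ and $\delta=\kappa\varepsilon_n=\kappa e^{-rT}$, and note that $n=e^{(4r+2)T}$. We take $n$ so large that $\delta\le1/4$ and $\delta T\le1/2$. For $|a|\le\delta$ and $s\ge0$, put $v=(s-T)_+$ and
$$D_a(v)=\int_0^v a\tanh\big(a\min(y,T)\big)\,dy,\qquad \Theta_a(s)=s+av+D_a(v).$$
Then $D_a=D_{-a}$, $D_a'\geq0$ and $\Theta_a'\ge3/4$. Let $f_a$ be the density on $(0,\infty)$ with survival function $e^{-\Theta_a}$, and let $\bar f_a=(f_a+f_{-a})/2$. The point of the construction is that $f_a$ departs from the exponential density $f_0$ at level $T$, whereas $\bar f_a$ does so only at level $2T$.

**Lemma 2.** *Let $\lambda_a=1+a+a\tanh(aT)$. With constants depending only on $r$:*

*i) $\Theta_a(s)=\lambda_as+\mu_a+\varrho_a(s)$, where $|\mu_a|\le C\delta T$ and $|\varrho_a(s)|\le C\kappa e^{-rs}\,\mathbb I\{s<2T\}$;*

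*ii) $\int(\bar f_a-f_0)^2/f_0\le C\kappa^4/n$;*

*iii) $\int(f_a-\bar f_a)^2/\bar f_a\le C\kappa^2/\sqrt n$.*

**Proof of Lemma 2.** i) On $[2T,\infty)$, $\Theta_a$ is affine with slope $\lambda_a$. Its intercept is $\mu_a=\Theta_a(2T)-2T\lambda_a=O(\delta T)$. Moreover, $|\Theta_a'(s)-\lambda_a|$ is at most $\delta^2(2T-s)$ on $(T,2T)$ and at most $2\delta$ on $(0,T)$. Hence
$$|\varrho_a(s)|\le2\delta(T-s)_++\tfrac12\delta^2(2T-s)_+^2\le\Big(\frac{2\kappa}r+\frac{\kappa^2}{r^2}\Big)e^{-rs},$$
where we used $y\le e^{ry}/r$ and $y^2/2\le e^{ry}/r^2$ for $y\ge0$.

ii) The survival function of $\bar f_a$ is $e^{-s+J(s)}$, where $J(s)=\log\cosh(av)-D_a(v)$. This function vanishes for $s\le2T$. For $y=s-2T>0$,
$$0\le J'(s)=a\tanh(av)-a\tanh(aT)\le\min(\delta^2y,\delta),$$
so that $0\le J(s)\le\min(\delta^2y^2/2,\delta y)$. Consequently
$$|\bar f_a/f_0-1|=|(1-J')e^J-1|\le(J+J')e^J\le\delta^2(y+y^2/2)e^{y/4}.$$
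Squaring and integrating against $e^{-2T-y}dy$ gives the bound $C\delta^4e^{-2T}=C\kappa^4/n$.

iii) The densities $f_a$ and $f_{-a}$ agree on $(0,T)$. For $s>T$, we have $f_{\pm a}(s)=(1+D_a'(v)\pm a)e^{-s-D_a(v)\mp av}$, whence
$$\frac{|f_a-\bar f_a|}{\bar f_a}=\Big|\tanh\Big(\frac12\log\frac{f_a}{f_{-a}}\Big)\Big|\le\delta(v+2).$$
Also $\bar f_a(s)\le e^{-s+J(s)}\le e^{-T-3v/4}$. The integral is therefore at most $C\delta^2e^{-T}=C\kappa^2/\sqrt n$. ∎

We now transfer these perturbations to an interior distribution $P$. First we modify its far tail: with $z_n=2\log n$, replace $G_x(z)$ by $\min\{G_x(z_n),c(x)e^{-z}\}$ for $z\ge z_n$. Denote the resulting objects by $G_x^\circ$, $q^\circ$ and $P^\circ$.

The number $G_x^\circ(z)$ lies between $G_x(z)$ and $c(x)e^{-z}$, so $P^\circ$ satisfies (M) with the same $\gamma$, $c$ and $A'$. By (5), the total variation distance between $P$ and $P^\circ$ is at most $c_2n^{-2}$. Also, if $n\ge\Gamma$, then $G_x^\circ(z)=c(x)e^{-z}$ for $z\ge3\log n$.

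**Lemma 3.** *Let $S$ have density $f_a$, with $|a|\le\delta$. If $\kappa$ is small and $n$ is large, in terms of $r,A,A',c_0,c_0'$ only, then for every $x$ the distribution of $q^\circ(e^{-S}|x)$ satisfies the bound in (M), with tail index $\gamma(x)/\lambda_a$ and with constants $A$ and $c_0$.*

**Proof of Lemma 3.** Write $G=G_x^\circ$, $c=c(x)$ and $W(z)=e^zG(z)\in[c_1,c_2]$. The new survival function at $e^{\gamma(x)z}$ is $\widetilde G(z)=\exp\{-\Theta_a(-\log G(z))\}$. By Lemma 2 i),
$$e^{\lambda_az}\widetilde G(z)=W(z)^{\lambda_a}\,e^{-\mu_a}\,e^{-\varrho_a(-\log G(z))}.$$
Put $\widetilde c=c^{\lambda_a}e^{-\mu_a}$. Since $\delta T\to0$, we have $\widetilde c=c(1+o(1))\ge c_0$ for large $n$. Uniformly in $x$, $a$ and $z\geq0$,
$$|W(z)^{\lambda_a}-c^{\lambda_a}|\le(A'+o(1))e^{-rz},\qquad|\varrho_a(-\log G(z))|\le C\kappa c_2^re^{-rz}.$$
For large $n$, both left-hand sides vanish when $z\ge3\log n$. For $z\le3\log n$, we have $e^{-rz}=(1+o(1))e^{-r\lambda_az}$. Hence, for all $z\ge0$,
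$$|e^{\lambda_az}\widetilde G(z)-\widetilde c\,|\le(A'+C\kappa+o(1))\,e^{-r\lambda_az}\le Ae^{-r\lambda_az}.$$
This is the required bound. ∎

### A.2 Proofs of the main results

We use Hoeffding's inequality [13] in the following form. The mean of $k$ independent variables with values in an interval of length $l$ exceeds its expectation by more than $l\sqrt{a/(2k)}$ with probability at most $e^{-a}$. The same holds for the lower deviation.

**Proof of Theorem 1.** i) Let $\Psi_t^\pm=\psi(R-t)\pm K\,\mathbb I\{R>(1+r)t\}$. On $\{R>t\}$, each of these variables lies in an interval of length at most $K+2$. Integrating (6) over $x$ gives
$$\mathbb E[\Psi_t^-\mid R>t]\le L_t\le\mathbb E[\Psi_t^+\mid R>t]\le L_t+2K\,\mathbb P(R>(1+r)t\mid R>t).\tag{7}$$
Given the set of indices $i$ with $R_i>t$, the corresponding $R_i$ are independent and distributed as $R$ given $R>t$. The empirical means of $\Psi_t^\pm$ over these indices are $\widehat L_t\pm KN_{(1+r)t}/N_t$. Hoeffding's inequality and (7) yield $\mathbb P(|\widehat L_t-L_t|>\widehat e_t)\le2e^{-a_t}$. The sum of these bounds over $\mathcal T_n$ is at most $(\eta/2)\sum_{j\ge0}e^{-j}\le\eta$.

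ii) We work on the event in i) and write $t=\widehat t$. Then $L_t\le\Lambda e^{-rt}$. This also holds when the set in (2) is empty, because $L_0\le1$. Markov's inequality, conditionally on $R>t$, gives the result.

iii) Put $b=\Gamma\Lambda e^{-rt}$ and $Z=e^{(1-\theta(X))t}$, which is at most $e^t$. By (5),
$$\mathbb E^*[Z\,\ell(\theta(X))]\le\Gamma L_t\,\mathbb E^*Z\le b\,\mathbb E^*Z.$$
If $\ell(\theta)\le2b$, then $1-\theta\le2\sqrt{2b}\le3\sqrt b$. Splitting according to whether $\ell(\theta(X))\le2b$, we obtain
$$\mathbb E^*Z\le e^{3t\sqrt b}+\frac{\mathbb E^*[Z\,\ell(\theta(X))]}{2b}\le e^{3t\sqrt b}+\frac12\,\mathbb E^*Z.$$
Therefore $\mathbb E^*[Z\,\ell(\theta(X))]\le2be^{3t\sqrt b}=V(t)e^{-rt}$. Markov's inequality completes the proof. ∎

**Proof of Theorem 2.** i) The inclusion for $\widehat{\mathcal I}$ follows directly from its definition. Write $t=\widehat t$, $w=\widehat w$ and $B=(2+r)(\sup V/\tau)^{1/2}$. Let $v\in\widehat{\mathcal C}(x)$ and $z=g(x)/v-1$. If $z\le r$, the definition of $\widehat{\mathcal C}$ gives
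$$|z|e^{-zt/2}\le Bw.$$
For $z\le0$, this implies $|z|\le Bw$. For positive $z$, set
$$z_1=2Bw,\qquad z_2=r-\frac2t\log\frac{4B}r.$$
For $t$ large, we have $z_1<r/2\le z_2$ and $z_1t/2<\log2$. The function $ze^{-zt/2}$ then exceeds $Bw$ at $z_1$ and at $z_2$. It is log-concave, so it exceeds $Bw$ on all of $[z_1,z_2]$. Hence either $|z|\le2Bw$ or $z>z_2$, and (3) follows.

ii) Let $s=\operatorname{err}_p(g)+\varepsilon_n$, and let $\kappa\in(0,1)$ be a small constant, to be chosen. The constants $C$ below do not depend on $\kappa$. If $s>\kappa e^{-(1+r)/2}$, the claim follows from $\widehat w\le1$. Otherwise, the solution $t^\circ$ of $\kappa e^{-rt^\circ/2}=s$ lies in $[1+1/r,t_n)$. Pick $t\in\mathcal T_n\cap(t^\circ-1,t^\circ]$. Then
$$rt\ge1\qquad\text{and}\qquad s\le\kappa e^{-rt/2}\le e^{r/2}s.$$
It is enough to show that $t$ belongs to the set in (2) with probability at least $1-\zeta$.

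Let $\mathcal B=\{x:|\theta(x)-1|>1/(rt)\}$. On $\mathcal B$, we have $\ell(\theta)^{1/2}\ge1/(3rt)$. Since $pr/2>1+r$, Markov's inequality gives
$$P_X(\mathcal B)\le(3rt)^p\kappa^pe^{-prt/2}\le C\kappa^2e^{-(1+r)t},$$
which is at most $1/2$ for small $\kappa$. Outside $\mathcal B$, $e^{-\theta t}$ is within a factor $e^{1/r}$ of $e^{-t}$. Using (5), we get
$$\pi:=\mathbb P(R>t)\ge\frac{c_1}2e^{-1/r-t},\qquad L_t\le\frac{c_2e^{1/r-t}s^2+P_X(\mathcal B)}\pi\le C\kappa^2e^{-rt}.$$
Outside $\mathcal B$, (5) also gives
$$G_x((1+r)\theta t)\le\Gamma e^{-r\theta t}G_x(\theta t)\le e\Gamma e^{-rt}G_x(\theta t).$$
It follows that $\mathbb P(R>(1+r)t\mid R>t)\le(e\Gamma+C\kappa^2)e^{-rt}$. By (7),
$$\mathbb E[\Psi_t^+\mid R>t]\le(2eK\Gamma+C\kappa^2)e^{-rt}.$$

Let $j=t_n-t$. Then $e^{-rj/2}=\varepsilon_ne^{rt/2}\le\kappa$, so $j$ is large when $\kappa$ is small. Moreover, $n\pi\ge C^{-1}e^{2rt+(2r+1)j}$. We apply Chebyshev's inequality to $N_t$ and Hoeffding's inequality to the mean of $\Psi_t^+$. Outside an event of probability at most $4/(n\pi)+e^{-j}$, we have $N_t\ge n\pi/2$ and
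$$\widehat L_t+\widehat e_t\le\mathbb E[\Psi_t^+\mid R>t]+2(K+2)\sqrt{\frac{a_t}{n\pi}}\le\Big(2eK\Gamma+C\kappa^2+C\sqrt{1+j}\,e^{-j/2}\Big)e^{-rt}.$$
For $\kappa$ small enough, the exceptional probability is at most $\zeta$ and the last bracket is at most $\Lambda$. ∎

**Proof of Theorem 3.** Let $E_1,\dots,E_N$ be the cells of the partition, and let $j(x)$ be the index of the cell containing $x$. Let $\phi:\mathcal E\to[0,1]$ be measurable; in case i), $\phi\equiv1$. Fix $a\in[0,\delta]$.

For $\sigma\in\{-1,1\}^N$, define $P_\sigma$ as follows: $X\sim P_X$; given $X=x$, the variable $S$ has density $f_{\sigma_{j(x)}a\phi(x)}$; and $Y=q^\circ(e^{-S}|X)$. By Lemma 3, the distribution of $(X,Y)$ belongs to $\mathcal M$. Define $\bar P$ in the same way with the density $\bar f_{a\phi(x)}$. The density $f_0$ gives $P^\circ$. Since $Y$ is a fixed function of $(X,S)$, it suffices to bound distances between distributions of $(X,S)$.

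By Lemma 2 ii),
$$\chi^2\big(\bar P^{\otimes n},(P^\circ)^{\otimes n}\big)\le e^{C\kappa^4}-1.\tag{8}$$
Next, $dP_\sigma/d\bar P=1+\sigma_{j(X)}\xi(X,S)$, where $\xi$ does not depend on $\sigma$ and has conditional mean zero given $X$ under $\bar P$. By Lemma 2 iii),
$$b_j:=\int\xi^2\,\mathbb I\{X\in E_j\}\,d\bar P\le C\kappa^2P_X(E_j)/\sqrt n.$$
Let $Q_{j,\pm}$ be the average of $P_\sigma^{\otimes n}$ over all $\sigma$ with $\sigma_j=\pm1$. With independent uniform signs $\sigma_i,\sigma_i'$,
$$1+\chi^2(Q_{j,\pm},\bar P^{\otimes n})=\mathbb E\Big(1+b_j+\sum_{i\ne j}\sigma_i\sigma_i'b_i\Big)^n\le\exp\Big(nb_j+\frac{n^2}2\sum_ib_i^2\Big).\tag{9}$$
Here we used $1+y\le e^y$ and $\cosh y\le e^{y^2/2}$; the base of the power is nonnegative, being the integral of a product of densities. The exponent is at most $Cm_0(\kappa^2/\sqrt n+\kappa^4)$. Combine (8), (9) and the bound on the distance between $P$ and $P^\circ$. The total variation distance between $Q_{j,\pm}$ and $P^{\otimes n}$ is then at most $C\kappa^2+o(1)$, uniformly in $j$ and $a$.

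Under $P_\sigma$, the tail index at $x$ is $\gamma(x)/\lambda_{\sigma_{j(x)}a\phi(x)}$. Averaging the honesty inequality over $\sigma$ gives
$$\frac12\sum_\pm\int Q_{j(x),\pm}\big(\gamma(x)/\lambda_{\pm a\phi(x)}\in\mathcal C(x)\big)\,P_X(dx)\ge1-\alpha.$$
Let $\Pi(z)$ be the integrand in (4), and let $z(a)=1/\lambda_a-1$. We deduce that
$$\frac{\Pi(z(a))+\Pi(z(-a))}2\ge1-\alpha-C\kappa^2-P_X(\phi\ne1)-o(1).\tag{10}$$
We have $z(0)=0$ and $z'(a)=-1+O(\delta T)$ on $[-\delta,\delta]$. Since $0\le\Pi\le1$, it follows that
$$\int_{-\delta}^\delta\Pi(z(a))\,da=\int_{-\delta}^\delta\Pi(z)\,dz+o(\delta).$$
Averaging (10) over $a\in[0,\delta]$ and taking $\kappa$ small proves case i).

In case ii), $P=P^\circ$ is interior. Take as cells the cubes of side $h=1/\lceil n^{1/d}\rceil$, so that $m_0=1$. With $\iota=\zeta/(4d)$, let
$$\phi(x)=\min\{1,\ \operatorname{dist}(x,\partial E_{j(x)})/(\iota h)\}.$$
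Then $P_X(\phi\ne1)\le\zeta/2$, and it only remains to check that each $P_\sigma$ satisfies (S).

The function $a(x)=\sigma_{j(x)}a\phi(x)$ is bounded by $\delta$ and is Lipschitz with constant $\delta/(\iota h)$. Since $\beta/d\le r/(4r+2)$,
$$|a(x)-a(x')|\le2\delta(\iota h)^{-\beta}\|x-x'\|^\beta\le C\kappa\|x-x'\|^\beta.$$
Under $P_\sigma$, we have $\log q(u|x)=\gamma_0\Theta_{a(x)}^{-1}(\log(1/u))$. Now $\Theta_a'\ge1/2$ and $|\partial_a\Theta_a(s)|\le(1+2\delta T)s\le2s$. These bounds give $\Theta_a^{-1}(y)\le2y$ and
$$|\Theta_a^{-1}(y)-\Theta_{a'}^{-1}(y)|\le8y|a-a'|.$$
Hence (S) holds for $\kappa$ small enough. ∎

**Proof of Theorem 4.** Let $F^1(\cdot|x)$ be the Pareto distribution on $[1,\infty)$ with tail index $\gamma(x)/\lambda$, and let $F^0=(F-mF^1)/(1-m)$. Since $m\lambda\le b$, the density bound shows that $F^0(\cdot|x)$ is a probability distribution. Since $\lambda\ge1+r$, we have, for $y\ge1$,
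$$\Big|y^{1/\gamma(x)}\bar F^0(y|x)-\frac{c(x)}{1-m}\Big|\le\frac{A'+m}{1-m}\,y^{-r/\gamma(x)}\le Ay^{-r/\gamma(x)}.$$
So both $F^0$ and $F^1$ satisfy (M).

Partition $\mathcal E$ into $N$ cells of probability $1/N$. Give the cells independent Bernoulli labels with mean $m$, and use $F^1$ or $F^0$ on each cell according to its label. Every labelling defines a member of $\mathcal M$.

The points $X_1,\dots,X_n,X$ lie in distinct cells, except with probability at most $(n+1)^2/N$. Given covariates in distinct cells, the responses are independent with distributions $F(\cdot|X_i)$, and they are independent of the label of the cell of $X$. Averaging the honesty inequality over the labels therefore gives
$$\alpha\ge m\,\mathbb P\big(\gamma(X)/\lambda\notin\mathcal C(X)\big)-(n+1)^2/N,$$
where the probability is computed under $P$. Letting $N\to\infty$ completes the proof. ∎

**Proof of Corollary 1.** Fix $p>2+2/r$. By Theorem 2 and Fubini's theorem, it suffices to prove that $\mathbb E\,\ell(\theta(x))^{p/2}=O(s_n^p)$ uniformly in $x$.

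Let $G$ be the survival function of $\log Y/\gamma(x)$ given $X\in B(x,h)$, and let $z(v)=\inf\{z:G(z)\le v\}$. On the ball, $\vartheta:=\gamma(x)/\gamma(X)=1+O(s_n)$. Put
$$G_0(z)=\mathbb E\big[c(X)e^{-\vartheta z}\mid X\in B(x,h)\big].$$
Let $v\in[u/2,2u]$. Since $s_n\log(1/u)\to0$, (5) gives $z(v)=\log(1/u)+O(1)$. As $u^r=s_n$, (M) then yields $G(z)=G_0(z)(1+O(s_n))$, uniformly in $z\ge z(v)-1$. From $G(z(v))\le v\le G(z(v)-)$, we get $v=G_0(z(v))(1+O(s_n))$. Therefore, uniformly in $y\ge0$,
$$G(z(v)+y)/v=(1+O(s_n))\,e^{-(1+O(s_n))y}.\tag{11}$$

Given $m$, write the normalized log-responses in the ball as $z(U_1),\dots,z(U_m)$, with independent uniform variables $U_i$. Since $nh^du=s_n^{-2}$, Chernoff's bound shows that
$$m\ge f_0nh^d/2\qquad\text{and}\qquad U_{k+1,m}\in[u/2,2u],$$
except with probability $O(\exp(-s_n^{-2}/C))$. On this event, $k\ge s_n^{-2}/C$.

Given $m$ and $U_{k+1,m}=v$, the Hill estimator divided by $\gamma(x)$ is the mean of $k$ independent nonnegative variables with survival function (11). These variables have mean $1+O(s_n)$ and bounded $p$-th moments. By the Marcinkiewicz–Zygmund inequality, their average differs from 1 by $O(s_n+k^{-1/2})=O(s_n)$ in $L^p$. The bound $\ell(\theta)\le\min\{1,(\theta-1)^2\}$ gives the result. ∎
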